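# The Price of Relative Gradient Noise in Accelerated Optimization of Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robust Momentum Method gives up speed in exchange for tolerance to relative gradient noise, but its convergence theorem assumes exact gradients. We show that another tuning of the same recursion attains every rate in that theorem under an explicit amount of noise. We then determine the optimal trade-off over all fixed-step methods, including the leading constant, as the condition ratio $\kappa$ grows. The new tuning is asymptotically optimal up to noise level $\kappa^{-1/4}$, where it becomes Nesterov's method. At noise level $\kappa^{-a}$, with $1/(4a)$ not an integer, the best rate is $1-(2^{-\lfloor 1/(4a)\rfloor}+o(1))/\sqrt\kappa$.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is $L$-smooth and $m$-strongly convex, with minimizer $x_\star$ and condition ratio $\kappa=L/m>1$. A method has rate $\rho$ if its distance to $x_\star$ after $k$ gradient evaluations is $O(\rho^k)$. The classical guarantee for Nesterov's Fast Gradient Method (FGM) is $\rho^2=1-1/\sqrt\kappa$ [2]. The Triple Momentum Method (TMM) has $\rho=1-1/\sqrt\kappa$ [3], which is optimal [4].

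Suppose now that a query at $y_k$ returns, as in [5],
$$u_k=\nabla f(y_k)+r_k,\qquad \|r_k\|\le\delta\|\nabla f(y_k)\|,\tag{1}$$
with $r_k$ chosen adversarially. Cyrus, Hu, Van Scoy and Lessard [1] proposed the Robust Momentum Method (RMM) for this setting. Their main theorem gives any prescribed rate $\rho\in[1-1/\sqrt\kappa,\,1-1/\kappa]$ when $\delta=0$. They treat $\delta>0$ numerically, using the framework of [6].

Analytic guarantees came later. Gannot [7] bounded the rate of TMM for $\delta=O(\kappa^{-1/2})$, and [8, 9] obtained acceleration in the same range. The strongest upper bounds we know of are due to Vasin, Tyurin and Gasnikov [10] and Tyurin et al. [11]. They need $O(\sqrt\kappa+\delta^2\kappa)$ evaluations per digit, so they preserve acceleration for $\delta=O(\kappa^{-1/4})$. In the other direction, Vasin and Gasnikov [12] rule out the order $\sqrt\kappa$ when $\delta\log\kappa\to\infty$. For polynomially small $\delta$, their bound is asymptotically the classical noise-free one.

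RMM, FGM and TMM differ in the constant multiplying $1/\sqrt\kappa$, and the results above do not say what the best constant is under noise. We determine it within the class of fixed-step methods.

**Notation.** $\mathcal F(m,L)$ is the set of $m$-strongly convex, $L$-smooth functions. In proofs we normalize $L=1$, $m=q:=1/\kappa$, $x_\star=0$ and $f(x_\star)=0$. We write $f^+(y):=f(y)-\frac12\|\nabla f(y)\|^2$. Auxiliary symbols are local to their section.

## 2 Main result

### 2.1 The method and the optimal trade-off

Given $\theta\in(0,1]$, set $z_0=x_0$ and iterate
$$
y_k=x_k+\frac{2\theta}{\sqrt\kappa+1}(z_k-x_k),\qquad
x_{k+1}=y_k-\frac{u_k}{L},\qquad
z_{k+1}=z_k+\frac{y_k-z_k}{\sqrt\kappa}-\frac{u_k}{\sqrt{mL}}.\tag{2}
$$

**Theorem 1.** *Let $f\in\mathcal F(m,L)$ and $\beta:=\sqrt{2\theta(\sqrt\kappa-1)}$. Suppose (1) holds with*
$$\delta\le\frac{2(1-\theta)}{\beta+8+8/\beta}.\tag{3}$$
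*Then $\|x_k-x_\star\|+\|z_k-x_\star\|\le c\,\rho^k\|x_0-x_\star\|$, where $\rho^2=1-(1+\beta^2)/\kappa$ and $c$ depends only on $\kappa$, $\theta$ and $\delta$.*

As $\theta$ varies, $\rho$ covers the whole interval of rates in [1]. Three tunings are familiar.

- The value $\theta=1$ gives TMM.
- The value $\theta=\frac12$ gives FGM.
- The limit $\theta=0$ gives the Gradient Method.

The three-sequence form of these methods is standard [13], and a similar interpolation for convex functions appears in [14]. The contribution here is the tolerance (3) and its optimality.

A *fixed-step method* with $N$ queries has the form
$$y_k=x_0-\sum_{j=1}^{k-1}h_{kj}u_j,\qquad k=1,\dots,N+1,\tag{4}$$
and outputs $y_{N+1}$. The real numbers $h_{kj}$ may depend on $m,L,\delta,N$. This allows unlimited memory, time-varying parameters and scheduled restarts.

Let $R_N$ be the infimum over these methods of the worst ratio $\|y_{N+1}-x_\star\|/\|x_0-x_\star\|$. The worst case is over all dimensions, functions, starting points and noises (1). Concatenating methods gives $R_{N+N'}\le R_NR_{N'}$, so we may define
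$$\rho_\star:=\lim_{N\to\infty}R_N^{1/N},\qquad \Gamma:=\frac1{\sqrt\kappa\,(1-\rho_\star)}.$$
Thus $\Gamma$ is the unavoidable slowdown relative to noise-free TMM.

**Theorem 2.** *Let $\kappa\to\infty$ and $\delta=\delta(\kappa)\in[0,1)$.*

*(a) If $\delta\kappa^{1/4}\to\Delta\in[0,\infty)$, then*
$$\Gamma\to\min\Big\{2,\ \tfrac18\big(\Delta+\sqrt{\Delta^2+8}\big)^2\Big\}.$$

*(b) Let $\ell\ge1$ be an integer. If $\delta\kappa^{1/(4\ell)}\to\infty$ and $\delta\le\kappa^{-a}$ for some $a>1/(4\ell+4)$, then $\Gamma\to2^\ell$.*

For $\Delta\le1$, the optimum is approached by (2), with $\theta$ decreasing from $1$ to $\frac12$ as $\Delta$ grows. The optimal path therefore leads from TMM to FGM. After that, the slowdown stays at $2$ until $\delta$ nears $\kappa^{-1/8}$. It doubles there, and again at $\kappa^{-1/12},\kappa^{-1/16},\dots$. For example, at $\delta=\kappa^{-1/7}$ the bounds of [10, 11] are of order $\kappa^{5/7}$, while $1/(1-\rho_\star)\sim2\sqrt\kappa$.

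The lower bounds are not claimed for adaptive or randomized methods. We also leave open the shape of the transitions after the first.

### 2.2 Convergence rate proof

We use the Lyapunov function of [1] with a different weight, and add a small-gain estimate for the noise. The following is [15, Theorem 4] after a change of variables.

**Proposition 3 (Interpolation).** *Let $0\le q<1$. Given finitely many triples $(y_i,g_i,f_i)$, put*
$$s_i=g_i-qy_i,\qquad w_i=y_i-g_i,\qquad H_i=(1-q)\big(f_i-\tfrac12\|g_i\|^2\big)-\tfrac q2\|w_i\|^2.$$
*Some $f\in\mathcal F(q,1)$ has $f(y_i)=f_i$ and $\nabla f(y_i)=g_i$ for all $i$ if and only if*
$$H_i-H_j\le\langle s_i,w_i-w_j\rangle\quad\text{for all }i,j.$$

Including the minimizer $(0,0,0)$ among the triples gives $0\le H_i\le\langle s_i,w_i\rangle$.

**Proof of Theorem 1.** By scaling, assume $\|x_0\|\le1$. Let $\mu=\sqrt q$ and $\alpha=q\beta^2=2\theta\mu(1-\mu)$. Then (2) reads
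$$(1-q)y_k=\rho^2x_k+\alpha z_k,\qquad x_{k+1}=w_k-r_k,\qquad \mu z_{k+1}=\mu(1-\mu)z_k-s_k-r_k.$$
Since $w_k=(1-q)y_k-s_k$, Proposition 3 gives, for $k\ge1$,
$$H_k-\rho^2H_{k-1}\le\langle s_k,w_k-\rho^2w_{k-1}\rangle=\langle s_k,\alpha z_k-s_k-\rho^2r_{k-1}\rangle.$$
Put $V_k=H_{k-1}+\theta q\|z_k\|^2$. Using $\theta(\rho^2-(1-\mu)^2)=(1-\theta)\alpha$, we obtain
$$
\begin{aligned}
V_{k+1}-\rho^2V_k\le{}&-(1-\theta)\big(\|s_k\|^2+\alpha q\|z_k\|^2\big)\\
&+\langle 2\theta s_k-\alpha z_k,r_k\rangle+\theta\|r_k\|^2-\rho^2\langle s_k,r_{k-1}\rangle.
\end{aligned}\tag{5}
$$

Write $\|v\|_\rho^2=\sum_{k=1}^N\rho^{-2k}\|v_k\|^2$, and let $c$ denote constants depending only on $\kappa,\theta,\delta$. The sequence $v_k=(1+\mu)y_k-\mu z_k$ satisfies $x_k-\mu z_k=(1-\mu)v_{k-1}$, and hence
$$v_k=\rho^2v_{k-1}+(1-\rho^2)z_k.\tag{6}$$
Therefore $\|v\|_\rho\le(1+\rho)\|z\|_\rho+c$ and $\|y\|_\rho\le2\|z\|_\rho+c$. With $S=\|s\|_\rho$ and $Y=\beta q\|z\|_\rho$, (1) now gives $\|r\|_\rho\le\delta(S+2Y/\beta)+c$.

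Multiply (5) by $\rho^{-2k}$ and sum. Since (3) implies $\delta\le\min\{1,\beta\}/4$,
$$
\begin{aligned}
\rho^{-2N}V_{N+1}+(1-\theta)(S^2+Y^2)&\le(3S+\beta Y)\|r\|_\rho+\|r\|_\rho^2+c(1+S)\\
&\le\tfrac\delta2(\beta+7+8/\beta)(S^2+Y^2)+c(1+S+Y).
\end{aligned}
$$
If $\theta<1$, the quadratic coefficient on the right is less than $1-\theta$, so $V_{N+1}\le c\rho^{2N}$. If $\theta=1$, then $r=0$ and (5) gives the same bound. This bounds $z_k$. By (6), $v_k$, $y_k$ and $x_k$ have the same rate. ∎

For fixed $\theta$, we have $1-\rho\sim\theta/\sqrt\kappa$. Condition (3) eventually holds if $\Delta<2(1-\theta)/\sqrt{2\theta}$. So in Theorem 2(a), $\limsup\Gamma$ is at most the root of
$$\Gamma-1=\Delta\sqrt{\Gamma/2},\tag{7}$$
which is $\frac18(\Delta+\sqrt{\Delta^2+8})^2$.

## 3 Nested design for larger noise

A momentum method sums many measurements. The gradients in the sum may cancel while their errors do not. We avoid this by spending a block of queries to reach one point whose gradient can replace the sum, and measuring that gradient directly.

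The blocks use weights of the kind found in OGM-G [16]. Placing an inner routine inside an accelerated loop is in the spirit of [17].

**Blocks.** A block receives a point $y$, a measurement $u$ at $y$, and a vector $d$. It makes $n$ queries, each equal to $y$ plus a fixed linear combination of $u$, $d$ and earlier answers. Let $y'$ be its last query. We call it an *$(n,\Lambda,K)$-block* if
$$F^+(y')-F^+(y)\le\langle\nabla F(y'),d\rangle-\Lambda\|\nabla F(y')\|^2+K\Lambda\big(\varepsilon^2+\delta^2\|\nabla F(y)\|^2\big)\tag{8}$$
whenever $F\in\mathcal F(0,1)$, $\varepsilon\ge0$, and all $n+1$ measurements lie within $\delta\|\nabla F\|+\varepsilon$ of $\nabla F$. The queries depend only on the measurements, so $F$ and $\varepsilon$ may be chosen after the run.

We will apply (8) to tilted functions. With $w=y-\nabla F(y)$, these satisfy
$$(F-\langle\sigma,\cdot\rangle)^+(y)=F^+(y)-\langle\sigma,w\rangle-\tfrac12\|\sigma\|^2.\tag{9}$$

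Fix $\eta\in(0,\frac12)$. The single query $y'=y-u+d$ is a $(1,1-\eta,1/\eta)$-block. To see this, put $g'=\nabla F(y')$ and $r=u-\nabla F(y)$. Proposition 3 with $q=0$ bounds the left side of (8) by $\langle g',d-g'-r\rangle$, and $-\langle g',r\rangle\le\eta\|g'\|^2+\|r\|^2/(4\eta)$.

**Lemma 4.** *Suppose an $(n,\Lambda,K)$-block exists, with $K\ge1$. For an integer $B\ge2$, put*
$$U_j=\frac2{B-j+2},\qquad\Omega=\sum_{j=1}^BU_j,\qquad\bar\Lambda=\frac{B(B+1)}4\Lambda,\qquad K'=\frac{880K\Omega^2}\eta.$$
*If $K'B\delta^2\le\eta$, then a $(Bn,(1-\eta)^2\bar\Lambda,K')$-block exists.*

*Proof.* For $1\le j\le B$, let
$$A_j=\frac{B(B+1)}{(B-j+1)(B-j+2)},\qquad\omega_j=1-\frac\eta\Omega\sum_{i<j}U_i.$$
Then $A_1=1$, $A_j=(1-U_j)A_{j+1}$ for $j<B$, and $\bar\Lambda U_j^2\le\Lambda A_j\le2\bar\Lambda U_j^2$.

*Construction.* Start from $(y_0,u_0)=(y,u)$ and $\hat\sigma_0=0$. In stage $j=1,\dots,B$, run the given block from $y_{j-1}$ with input vector
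$$d_j=\frac{U_j}{A_j}\big(d-2(1-\eta)\bar\Lambda\omega_j\hat\sigma_{j-1}\big),$$
subtracting $\hat\sigma_{j-1}$ from every measurement it uses. Let $y_j$ be its last query and $u_j$ the unshifted answer. Set $\hat\sigma_j=(1-U_j)\hat\sigma_{j-1}+U_ju_j$.

*Combining the stages.* Write $g_j=\nabla F(y_j)$, $r_j=u_j-g_j$, $w_j=y_j-g_j$ and $h_j=F^+(y_j)$. Define $\sigma_j$ like $\hat\sigma_j$, with $g_j$ in place of $u_j$, and put $e_j=\hat\sigma_j-\sigma_j$. Note that $\sigma_B=g_B$.

With $\pi_i=A_{i+1}-A_i$, we have $A_j\sigma_{j-1}=\sum_{1\le i<j}\pi_ig_i$. Hence
$$\sum_{j=1}^BA_j\big[h_j-h_{j-1}-\langle\sigma_{j-1},w_j-w_{j-1}\rangle\big]=h_B-h_0+\sum_{i=1}^{B-1}\pi_i\big[h_B-h_i-\langle g_i,w_B-w_i\rangle\big].$$
The last sum is nonnegative by Proposition 3. To bound the left side, apply (8) and (9) to $F-\langle\sigma_{j-1},\cdot\rangle$, with absolute error $\varepsilon_j=\varepsilon+\delta\|\sigma_{j-1}\|+\|e_{j-1}\|$. This gives
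$$h_B-h_0\le\langle g_B,d\rangle+\bar\Lambda\Big[-2(1-\eta)\sum_j\omega_j\langle\sigma_j-\sigma_{j-1},\hat\sigma_{j-1}\rangle-D+2KE\Big],\tag{10}$$
where
$$D=\sum_j\|\sigma_j-\sigma_{j-1}\|^2,\qquad E=\sum_jU_j^2\big(\varepsilon_j^2+\delta^2\|g_{j-1}-\sigma_{j-1}\|^2\big).$$

*Estimating the errors.* Put $S=\sum_jU_j\|\sigma_j\|^2$ and $Y=\sum_jU_j\|r_j\|^2$. Summing $\|e_j\|^2\le(1-U_j)\|e_{j-1}\|^2+U_j\|r_j\|^2$ shows that $\sum_jU_j\|e_{j-1}\|^2\le Y$. Summation by parts, with $\omega_{B+1}:=0$, gives
$$-2\sum_j\omega_j\langle\sigma_j-\sigma_{j-1},\sigma_{j-1}\rangle\le D-\frac\eta\Omega S-(1-\eta)\|g_B\|^2,$$
$$-2\sum_j\omega_j\langle\sigma_j-\sigma_{j-1},e_{j-1}\rangle=2\sum_j\langle\sigma_j,\omega_{j+1}e_j-\omega_je_{j-1}\rangle\le6\sqrt{SY}.$$
The last step uses $\|\omega_{j+1}e_j-\omega_je_{j-1}\|\le U_j(\|r_j\|+2\|e_{j-1}\|)$.

Let $Q=\delta^2(BD+S+\|g_0\|^2)+\Omega\varepsilon^2$. We have $1/U_j\le B$, $U_j\le\frac32U_{j-1}$, and
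$$\|r_j\|\le\delta\|\sigma_j-\sigma_{j-1}\|/U_j+\delta\|\sigma_{j-1}\|+\varepsilon.$$
These give $Y\le5Q$. Also $U_j\|g_{j-1}-\sigma_{j-1}\|\le\|\sigma_{j-1}-\sigma_{j-2}\|$ for $j\ge2$, so $E\le5Q+3Y\le20Q$.

Since $6\sqrt{SY}\le\eta S/(4\Omega)+36\Omega Y/\eta$, the bracket in (10) is at most
$$-(1-\eta)^2\|g_B\|^2-\eta D-\frac\eta{4\Omega}S+\frac{K'}{4\Omega}Q.$$
By $K'B\delta^2\le\eta$, the terms in $D$ and $S$ have nonpositive sum. The remaining error is at most $\frac14K'(\varepsilon^2+\delta^2\|g_0\|^2)$, and $\frac14\le(1-\eta)^2$. ∎

**Outer loop.** Given an $(n,\Lambda,K)$-block, put
$$\bar q=(1-\eta)q,\qquad\mu=\sqrt{\bar q\Lambda},\qquad\vartheta=2(1-\eta)\mu.$$
Start from $y_0=z_0=x_0$ and write $\hat w_k=y_k-u_k$. For $k\ge1$, obtain $(y_k,u_k)$ by running the block on $(y_{k-1},u_{k-1},d_k)$, where
$$d_k=\frac\vartheta{1+\vartheta}(z_{k-1}-\hat w_{k-1}),\qquad z_k=(1-\mu)z_{k-1}+\mu\big(\hat w_k-u_k/\bar q\big).$$
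With output $z_k$, this is a fixed-step method.

**Lemma 5.** *Let $\kappa\to\infty$ with $\eta$ fixed. Suppose $\Lambda,K\ge1$, $K\mu\to0$ and $\delta^2/\mu\to0$. Then eventually $\rho_\star^{2n}\le1-(1-2\eta)\vartheta$.*

*Proof.* Let $g_k=\nabla f(y_k)$, $w_k=y_k-g_k$, $\bar s_k=g_k-\bar qw_k$ and $\bar H_k=f^+(y_k)-\frac{\bar q}2\|w_k\|^2$. From $0\le H_k\le\langle s_k,w_k\rangle$ we get
$$\tfrac{\eta q}2\|w_k\|^2\le\bar H_k\le\langle\bar s_k,w_k\rangle.\tag{11}$$
Put $v=w_k-w_{k-1}$ and $\sigma=\bar qw_{k-1}-\vartheta\bar s_k$. Then
$$(1+\vartheta)\bar H_k-\bar H_{k-1}\le\big[f^+(y_k)-f^+(y_{k-1})-\langle\sigma,v\rangle\big]-\tfrac{\bar q}2\|v\|^2+\vartheta\langle\bar s_k,w_{k-1}\rangle.$$
The measurements are valid for $f-\langle\sigma,\cdot\rangle$ with $\varepsilon=2\|\sigma\|$, and $g_k-\sigma=(1+\vartheta)\bar s_k+\bar qv$. By (8) and (9), the right side is at most
$$\vartheta\langle\bar s_k,z_{k-1}+r_{k-1}\rangle+\tfrac{\bar q}2\|d_k\|^2-\Lambda\|g_k-\sigma\|^2+K\Lambda\big(4\|\sigma\|^2+\delta^2\|g_{k-1}-\sigma\|^2\big).$$

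Define
$$\mathcal N=\Lambda\big(\|\bar s_k\|^2+\|\bar s_{k-1}\|^2\big)+\mu q\big(\|w_k\|^2+\|w_{k-1}\|^2+\|z_{k-1}\|^2\big).$$
In units of $\sqrt{\mathcal N}$, the vectors involved have the following sizes:
$$\bar s,g=O(\Lambda^{-1/2}),\qquad r=O(\delta\Lambda^{-1/2}),\qquad \sigma,qw=O(\mu^{1/2}\Lambda^{-1/2}),$$
$$w,z_{k-1}=O(\mu^{-3/2}\Lambda^{1/2}),\qquad d_k=O(\mu^{-1/2}\Lambda^{1/2}).$$
Also $z_k=(1-\mu)z_{k-1}-\frac\mu{\bar q}\big(\bar s_k+(1+\bar q)r_k\big)$. Therefore
$$(1+\vartheta)\bar H_k-\bar H_{k-1}\le\vartheta\langle\bar s_k,z_{k-1}\rangle-\Lambda\|\bar s_k\|^2+o(\mathcal N),$$
$$\bar q\big(\|z_k\|^2-\|z_{k-1}\|^2\big)=-2\mu\bar q\|z_{k-1}\|^2-2\mu\langle\bar s_k,z_{k-1}\rangle+\Lambda\|\bar s_k\|^2+o(\mathcal N).$$
Both remainders are $O(\sqrt\mu+K\mu+K\delta^2+\delta/\sqrt\mu)\,\mathcal N$, uniformly in $k$, $f$ and the noise.

Let $V_k=(1+(1-\eta)\vartheta)\bar H_k+(1-\eta)\bar q\|z_k\|^2+\frac\eta2\Lambda\|\bar s_k\|^2$. The inner products cancel, leaving
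$$V_k-V_{k-1}\le-\eta\vartheta\bar H_k-(1-\eta)\vartheta\bar H_{k-1}-\vartheta\bar q\|z_{k-1}\|^2-\tfrac\eta2\Lambda\big(\|\bar s_k\|^2+\|\bar s_{k-1}\|^2\big)+o(\mathcal N).$$
By (11), this is at most $-(1-2\eta)\vartheta V_{k-1}$ for large $\kappa$. Each outer step costs $n$ queries. ∎

**Proof of the upper bounds in Theorem 2.** Suppose $\delta\le\kappa^{-a}$ with $a>1/(4\ell+4)$. Take $B=\lceil\kappa^{1/(2\ell+2)}\rceil$, so that $B\delta^2$ is polynomially small. Since $\Omega=O(\log B)$, for large $\kappa$ we can apply Lemma 4 $\ell$ times, starting from the single-query block. The result has
$$n=B^\ell,\qquad\Lambda\sim(1-\eta)^{2\ell+1}(B/2)^{2\ell},\qquad K=O(\log^{2\ell}\kappa).$$
Then $\mu$ is of order $1/B$, so Lemma 5 applies and gives $1-\rho_\star\ge(1-2\eta)\vartheta/(2n)$. Letting $\kappa\to\infty$ and then $\eta\to0$ yields $\limsup\Gamma\le2^\ell$. This is the upper bound in (b). The case $\ell=1$, together with (7), is the upper bound in (a). ∎

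## 4 Limits of robustness to gradient noise

We start from the dual certificates of performance estimation [18, 15]. Elimination in their multiplier matrices was used for noise-free optimality results in [19, 20]. Here we use it to measure what the noise can conceal.

Assume $q\le1/16$, and fix a method (4) whose worst ratio is less than $R$. For a scalar $x$ and vectors $g,r\in\mathbb R^N$, define scalars $y_k$ by (4) with $x_0=x$ and $u=g+r$. Write $y=(y_1,\dots,y_N)$.

**Lemma 6.** *There are weights $\tau_j>0$ and a matrix $M$, with nonpositive off-diagonal entries and positive row and column sums, such that for all $x,g,r$,*
$$y_{N+1}^2+(g-qy)^{\mathsf T}M(y-g)+\sum_j\tau_j(\delta^2g_j^2-r_j^2)\le R^2x^2.\tag{12}$$

*Proof.* Temporarily let $x,g_j,r_j$ be vectors, and put $s_\star=w_\star=0$. Consider the following linear functions of their Gram matrix:

- $\|y_{N+1}\|^2-R^2\|x\|^2$;
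- $\delta^2\|g_j\|^2-\|r_j\|^2$, for each $j$;
- $\sum_{(i,j)\in C}\langle s_i,w_i-w_j\rangle$, for each directed cycle $C$ on $\{\star,1,\dots,N\}$.

Suppose all are nonnegative. Let $H_i$ be the shortest-path distance from $i$ to $\star$ for the arc lengths $\langle s_i,w_i-w_j\rangle$. By Proposition 3, the data come from an admissible run. The choice of $R$ forces $x=0$, and then all $g_j,r_j$ vanish by induction.

So the functions are never all nonnegative on a positive semidefinite matrix of trace one. By the minimax theorem, some nonnegative combination is a negative definite form. After a small perturbation, all its weights are positive. Normalize the first weight to one.

The cycles add up to a positive circulation $\lambda_{ij}$. Their sum is $s^{\mathsf T}Mw$, where $M$ has off-diagonal entries $-\lambda_{ij}$, row sums $\lambda_{i\star}$ and column sums $\lambda_{\star i}$. ∎

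**Structure of the certificate.** From now on, inequalities, products, square roots and positive parts of vectors are taken entrywise.

We use standard facts about matrices such as $M$ [21]. Principal submatrices and Schur complements keep the properties stated in Lemma 6. Their inverses are nonnegative. By the maximum principle, each entry of such an inverse is at most the diagonal entry in its row, and at most the one in its column.

Let $\mathcal H_kt$ be the vector that equals $t$ on indices $\le k$ and satisfies $(M^{\mathsf T}\mathcal H_kt)_j=0$ for $j>k$. The map $\mathcal H_k$ is linear and order preserving, and it depends only on $t_1,\dots,t_k$. It fixes the range of $\mathcal H_i$ for $i\le k$.

Put $b=M\mathbf 1$ and
$$\mathcal E(t)=t^{\mathsf T}Mt=\tfrac12\sum_{i\ne j}|M_{ij}|(t_i-t_j)^2+\tfrac12\sum_i(M\mathbf 1+M^{\mathsf T}\mathbf 1)_i\,t_i^2.$$
The form $\mathcal E_k(t):=\mathcal E(\mathcal H_kt)$ belongs to a Schur complement and has the same shape. Consequently
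$$\mathcal E_k(t_+)\le\mathcal E_k(t),\qquad\mathcal E_k\Big(\big(\textstyle\sum_\alpha t_\alpha^2\big)^{1/2}\Big)\le\sum_\alpha\mathcal E_k(t_\alpha)\tag{13}$$
for any vectors $t$ and $t_\alpha$.

Define
$$F_k=\mathcal H_k\mathbf 1,\qquad A_k=b^{\mathsf T}F_k=\mathcal E(F_k),\qquad E_k=R^2+qA_k.$$
Then $0\le F_k\le\mathbf 1$, $M^{\mathsf T}F_k\ge0$, and $A_k$ is nondecreasing. Taking $x=1$ and $g=r=0$ in (12) gives
$$E_N\ge1.\tag{14}$$
Our task is to bound how fast $E_k$ can grow.

Let $G_i$ be the inverse of the principal submatrix of $M$ on $\{i,\dots,N\}$, padded with zeros, and let $G_{N+1}=0$. Put $\chi_i(j)=G_i(j,j)^{1/2}$. For an interval $I=\{i,\dots,k\}$, put $p_I=\mathcal H_k\chi_i$. This vector is nonnegative and vanishes below $i$.

**Lemma 7.** *For $I=\{i,\dots,k\}$,*
$$\mathcal E(p_I)\le|I|,\qquad 0\le\chi_i^2-\chi_{k+1}^2\le\min\{1,\sqrt{A_k}\,\chi_1\}\;\chi_i\,p_I.$$

*Proof.* The first claim is a variant of Foster's trace identity for electrical networks. Let $M'$ be the Schur complement onto $I$ of the submatrix on $\{i,\dots,N\}$. Its inverse is the restriction of $G_i$ to $I$. Since $G_i(l,j)\le\chi_i(j)\chi_i(l)$, with equality on the diagonal,
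$$\mathcal E(p_I)=\sum_{j,l\in I}M'_{jl}\chi_i(j)\chi_i(l)\le\sum_{j,l\in I}M'_{jl}G_i(l,j)=|I|.$$

For the second claim, define $\tilde F$ like $F_k$, with $M$ in place of $M^{\mathsf T}$. The vector $M\tilde F$ is nonnegative, and its entries sum to $F_k^{\mathsf T}M\tilde F=A_k$. Thus $\tilde F=G_1M\tilde F\le\min\{1,A_k\chi_1^2\}$.

For $l\in I$, the vector $MG_i(\cdot,l)$ vanishes above $k$, and $G_i(\cdot,l)\le\chi_i(l)^2$. Hence $G_i(j,l)\le\tilde F(j)\chi_i(l)^2$. Combining this with $G_i(j,l)\le\chi_i(j)^2$ gives
$$0\le G_i(j,l)\le\tilde F(j)^{1/2}\chi_i(j)\chi_i(l)\qquad(l\le k).$$
Apply $\mathcal H_k$ in the variable $l$. We have $\mathcal H_kG_i(j,\cdot)=G_i(j,\cdot)-G_{k+1}(j,\cdot)$, because the right side satisfies the defining equations. Now set $l=j$. ∎

The next inequality is the source of the factor two.

**Lemma 8.** *Let $\xi_1\ge\dots\ge\xi_{B+1}=0$ and $\pi_\alpha=(\xi_\alpha^2-\xi_{\alpha+1}^2)/\xi_\alpha$, with $0/0=0$. Then*
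$$\xi_1\le\|\pi\|_1\le2\xi_1\le\|\pi\|_1+\|\pi\|_2.$$

*Proof.* With $d_\alpha=\xi_\alpha-\xi_{\alpha+1}$, we have $\pi_\alpha=2d_\alpha-d_\alpha^2/\xi_\alpha\in[d_\alpha,2d_\alpha]$. This gives the first two inequalities. Let $e_\alpha=\sum_{\gamma\ge\alpha}d_\gamma^2/\xi_\gamma$. Then $e_\alpha\le\xi_\alpha$, so $e_\alpha^2-e_{\alpha+1}^2\le d_\alpha\pi_\alpha\le\pi_\alpha^2$. Summing gives $2\xi_1-\|\pi\|_1=e_1\le\|\pi\|_2$. ∎

**Test trajectories.** We now evaluate (12) on runs in which the noise erases every answer before time $k$. Write
$$\langle\phi,t\rangle_T=\delta^2\sum_j\tau_j\phi_jt_j,\qquad|t|_k^2=\mathcal E(t)+\sum_{j<k}\tau_jt_j^2.$$

**Lemma 9.** *Let $t=\mathcal H_kt\ge0$, $\phi\ge0$, $x\ge0$ and $X=\langle\phi,\chi_k\rangle_T$. Then*
$$x\,b^{\mathsf T}t+2\langle\phi,t\rangle_T-\|\phi\|_T^2\le x^2E_k+\big(\mathcal E(t)^{1/2}+4qX\big)^2+\sum_{j<k}\tau_jt_j^2+8qX\big(X+x\sqrt{A_k}\big).\tag{15}$$
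*In particular,*
$$b^{\mathsf T}t\le2\sqrt{E_k}\,|t|_k,\tag{16}$$
$$\langle\phi,t\rangle_T\le7|t|_k\quad\text{if }\|\phi\|_T\le1\text{ and }X\le q^{-1/2}.\tag{17}$$

*Proof.* Let $\gamma_j=\delta^2\tau_j\phi_j$ and $v=G_{k+1}^{\mathsf T}\gamma$. Then $v$ is supported above $k$, where $M^{\mathsf T}v=\gamma$. Also $\mathcal E(v)=\gamma^{\mathsf T}v\le X^2$.

Put $\lambda=2q/(1-q)\le4q$, $g^0=t-\lambda v$ and $s=g^0-qxF_k$. Generate a run recursively by $g_j=s_j+qy_j$, with $r_j=-g_j$ for $j<k$ and $r_j=0$ otherwise. Then $y=xF_k+\xi$ for some $\xi$ supported above $k$, and $g=g^0+q\xi$.

In (12), drop $y_{N+1}^2$ and use $\|g\|_T^2\ge2\gamma^{\mathsf T}g-\|\phi\|_T^2$. The terms containing $\xi$ add up to $(1-q)s^{\mathsf T}M\xi+2q\gamma^{\mathsf T}\xi=0$. What remains is
$$x\,(g^0)^{\mathsf T}MF_k+qx\,F_k^{\mathsf T}Mg^0+2\gamma^{\mathsf T}g^0-\|\phi\|_T^2\le x^2E_k+\mathcal E(g^0)+\sum_{j<k}\tau_jt_j^2.$$
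We have $t^{\mathsf T}MF_k=b^{\mathsf T}t$, $F_k^{\mathsf T}Mt\ge0$ and $F_k^{\mathsf T}Mv=0$. The last identity gives $v^{\mathsf T}MF_k=v^{\mathsf T}(M+M^{\mathsf T})F_k\le2X\sqrt{A_k}$. This proves (15).

For (16), take $\phi=0$ and optimize over $x$. For (17), take $x=0$ and scale $t$ so that $|t|_k=1$. Then $2\langle\phi,t\rangle_T\le1+4+8$. ∎

**Proof of the lower bound in Theorem 2(b).** Say that length $n$ has *cost* $W$ if every interval $I$ of length $n$ admits a bound $p_I\le\sum_\nu t_\nu$ with
$$t_\nu=\mathcal H_{k_\nu}t_\nu\ge0,\qquad k_\nu\in I,\qquad\sum_\nu|t_\nu|_{k_\nu}\le W.$$
By Lemma 7, length $1$ has cost $1$.

*Step 1: cost bounds the rate.* Suppose length $n$ has cost $W$, with $2\sqrt qW<1$. Let $N=Jn$, and split $\{1,\dots,N\}$ into consecutive intervals $I_1,\dots,I_J$ of length $n$.

Apply Lemma 8 entrywise to $\xi_\alpha=\chi_{\min I_\alpha}/\chi_1$. With Lemma 7, this gives $\mathbf 1\le\sum_\alpha\sqrt{A_{\alpha n}}\,p_{I_\alpha}$. Now apply $b^{\mathsf T}\mathcal H_{jn}$, which removes the terms with $\alpha>j$, and use (16):
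$$E_{jn}\le R^2+2\sqrt q\,W\sum_{\alpha\le j}E_{\alpha n}.$$
Hence $E_N\le R^2(1-2\sqrt qW)^{-J}$. If the cost holds for every certificate, (14) yields
$$\rho_\star^{2n}\ge1-2\sqrt q\,W.\tag{18}$$

*Step 2: each level halves the cost per query.* Suppose length $n$ has cost $W$, and $8BW\sqrt q\le1$. We claim that length $Bn$ has cost
$$W'=\tfrac12\big(BW+\sqrt{Bn}+8\sqrt B\,W/\delta\big).\tag{19}$$

Split $I=\{i,\dots,k\}$ into intervals $I_1,\dots,I_B$ of length $n$, and put $S=(\sum_\alpha p_{I_\alpha}^2)^{1/2}$. On indices $\le k$, Lemmas 7 and 8 with $\xi_\alpha=\chi_{\min I_\alpha}$ give
$$\chi_i\le\sum_\alpha p_{I_\alpha},\qquad2\chi_i\le\sum_\alpha p_{I_\alpha}+S.$$
Thus $2p_I\le\sum_\alpha p_{I_\alpha}+\mathcal H_kS$. By (13),
$$|\mathcal H_kS|_k^2\le Bn+BZ^2/\delta^2,\qquad\text{where }Z=\max_\alpha\|\mathbf 1_I\,p_{I_\alpha}\|_T.$$

It remains to show $Z\le8W$. Otherwise, take a maximizing $\alpha$ and $\phi=8W\,\mathbf 1_I\,p_{I_\alpha}/Z^2$. Then $\|\phi\|_T\le1$, and for every $k'\in I$,
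$$\langle\phi,\chi_{k'}\rangle_T\le\|\phi\|_T\,\|\mathbf 1_I\chi_i\|_T\le8BW\le q^{-1/2}.$$
Applying (17) to each term of the bound for $p_{I_\alpha}$ gives $8W=\langle\phi,p_{I_\alpha}\rangle_T\le7W$. This contradiction proves (19).

*Step 3: iteration.* Take $B=\lceil\kappa^{1/(4\ell)}/\delta\rceil$. The hypothesis gives $B\delta^2\to\infty$ and $B^\ell\sqrt q\to0$. Applying (19) $\ell$ times shows that $n=B^\ell$ has cost $(2^{-\ell}+o(1))n$, for every certificate. By (18), $\liminf\Gamma\ge2^\ell$. ∎

**Proof of the lower bound in Theorem 2(a).** For $\Delta=0$, use (18) with $n=W=1$.

For $\Delta>0$, fix $\Gamma_0>1$ below the claimed limit. By (7), there is $\zeta\in(0,1]$ with
$$\Gamma_0-1<\zeta<\Delta\sqrt{\Gamma_0/2}.$$
Put $\epsilon=2\sqrt q/\Gamma_0$, so that $\zeta^2\epsilon\le\delta^2$ for large $\kappa$. We show that eventually $\rho_\star^2\ge1-\epsilon$. All estimates below are uniform in $N$ and in the method.

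Fix a small $\eta>0$. Write $p_k=p_{\{k\}}$, and define the vectors
$$P=\sum_k\sqrt{A_k}\,p_k,\qquad\phi_k=(p_k-\eta\chi_k)_+,\qquad S=\Big(\sum_kA_k\phi_k^2\Big)^{1/2}.$$

*Step 1: entrywise bounds.* Fix an entry, and form $\pi$ as in Lemma 8 from $\xi_k=\chi_k/\chi_1$. Lemma 7 gives $\pi_k\le\sqrt{A_k}\,p_k$ and $\pi_k\chi_k\le p_k$. Hence $\sqrt{A_k}\,\phi_k\ge(\pi_k-\eta)_+$. Since $\|\min(\pi,\eta)\|_2^2\le\eta\|\pi\|_1\le2\eta$, we get $S\ge\|\pi\|_2-\sqrt{2\eta}$. Lemma 8 then gives
$$P\ge\mathbf 1,\qquad P+\zeta S\ge\big(1+\zeta-\sqrt{2\eta}\big)\mathbf 1.\tag{20}$$

*Step 2: a bound on $X$.* Let $Z=\langle\phi_k,p_k\rangle_T$. Then $\|\phi_k\|_T^2\le Z$ and $\langle\phi_k,\chi_k\rangle_T\le Z/\eta$. Take $\kappa$ large enough that $8/\eta\le q^{-1/2}$. If $Z>64$, then (17) with $\phi=8\phi_k/Z$ and $t=p_k$ would give $8\le7$. Therefore $\langle\phi_k,\chi_k\rangle_T\le64/\eta$.

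*Step 3: summation.* Apply (15) at each $k$, with
$$x=1,\qquad t=\sqrt q\big(\sqrt{A_k}\,p_k+\zeta\epsilon\,\mathcal H_kS\big),\qquad\phi=\sqrt{qA_k}\,\phi_k.$$
By Step 2, $X\le64\sqrt{qA_k}/\eta$. Sum these inequalities with weights $\omega_k=(1-\epsilon)^k$, and put $\Sigma=\sum_k\omega_kA_k$. We treat three groups of terms.

First, the terms containing $\tau$ can be discarded. Indeed, $t\ge\phi$ gives $2\langle\phi,t\rangle_T-\|\phi\|_T^2\ge qA_k\|\phi_k\|_T^2$. On the other side, since $\phi_k$ vanishes below $k$,
$$q\zeta^2\epsilon^2\sum_k\omega_k\sum_{j<k}\tau_jS_j^2\le q\delta^2\sum_j\omega_j\tau_jS_j^2\le q\sum_k\omega_kA_k\|\phi_k\|_T^2.$$

Second, (13) and Lemma 7 give
$$\mathcal E_k(S)\le\sum_{i\le k}A_i\big(1+\eta\sqrt{k-i+1}\big)^2,$$
so $\epsilon^2\sum_k\omega_k\mathcal E_k(S)\le2(\epsilon+\eta^2)\Sigma$. By Minkowski's inequality, the remaining terms on the right of (15) sum to at most
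$$R^2/\epsilon+\big(1+(1+\sqrt2\,\eta)^2+o(1)\big)q\Sigma.$$

Third, $\omega_i=\epsilon\sum_{k=i}^N\omega_k+\omega_{N+1}$ and $\mathcal H_kP=\sum_{i\le k}\sqrt{A_i}\,p_i$. So the terms $b^{\mathsf T}t$ sum to
$$\sqrt q\Big(\epsilon\sum_k\omega_k\,b^{\mathsf T}\mathcal H_k(P+\zeta S)+\omega_{N+1}\,b^{\mathsf T}P\Big).$$
By (20), this is at least
$$\frac{2(1+\zeta-\sqrt{2\eta})}{\Gamma_0}\,q\Sigma+\sqrt q\,\omega_{N+1}A_N.$$

Since $1+\zeta>\Gamma_0$, the coefficient of $q\Sigma$ on the left exceeds the one on the right when $\eta$ is small and $\kappa$ is large. Thus $\sqrt q\,\omega_{N+1}A_N\le R^2/\epsilon$. With (14),
$$1\le R^2\Big(1+\tfrac{\Gamma_0}2(1-\epsilon)^{-N-1}\Big).$$
This holds for every $N$ and every $R>R_N$. Hence $\rho_\star^2\ge1-\epsilon$, and $\liminf\Gamma\ge\Gamma_0$. This completes the proof of Theorem 2. ∎
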